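# PROXIMAL ANALYTIC CENTERS WITH SHALLOW CUTS CONVERGE FOR EQUILIBRIUM PROBLEMS WITH A MINTY POINT

Claude

*Autonomous unpublished manuscript*

**Abstract.** The analytic center algorithm of Raupp and Sosa (2006) for equilibrium problems makes shallow cuts and assumes a cutting plane property that fails even for bilinear games. We show that shallow cuts make this assumption unnecessary once the potential contains a quadratic term with a suitable nondecreasing weight $\mu_k$. Suppose that the feasible set has interior points and that the bifunction is upper semicontinuous in its first argument, convex in its second, and has a Minty point. If $\mu_k/k\to\infty$ and $\sum_k(\ln k)/\mu_k=\infty$, then the whole sequence of query points converges to an equilibrium point. Each iteration makes one oracle call, with no line search, extragradient step or averaging. For unbounded weights and relative cut offsets bounded away from zero and infinity, both conditions are also necessary. The result is false for central cuts. For bounded problems, a different choice of parameters gives an approximate equilibrium point in a number of iterations polynomial in the dimension and the inverse accuracy.

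**Keywords.** Equilibrium problems, Minty condition, analytic center cutting plane algorithm, shallow cuts.

**Mathematics Subject Classification.** 90C33, 90C51, 65K15.

## 1. INTRODUCTION

We consider the equilibrium problem of Blum and Oettli [3]:

$$(EP)\qquad \text{find } \bar x\in K \text{ such that } f(\bar x,y)\ge 0\quad\forall y\in K.$$

Here $K\subset\mathbb R^n$ is a closed convex set with nonempty interior, and $f:K\times K\to\mathbb R$ satisfies:

P1. $f(x,x)=0$ for all $x\in K$;

P2. $f(x,\cdot)$ is convex for all $x\in K$;

P3. $f(\cdot,y)$ is upper semicontinuous for all $y\in K$.

This format covers convex minimization, Nash games, fixed point problems and set-valued variational inequalities. Solutions of EP are called equilibrium points. The elements of

$$S=\{x\in K: f(y,x)\le 0\ \ \forall y\in K\}$$

are called Minty points.

A nonzero subgradient of $f(x,\cdot)$ at $x$ defines a half-space containing $S$, so cutting plane methods can be applied when $S\neq\emptyset$. Their usual analysis shows that some cutting hyperplanes pass close to $S$. It does not show that any query point is close to a solution. To bridge this gap, Raupp and Sosa [16] assume:

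A4. if $x\in K$, $x^*\in S$ and $f(x,x^*)=0$, then $x$ solves EP.

For variational inequalities, conditions of this kind are known as the cutting plane property. They underlie the analytic center method of Goffin *et al.* [7] and are studied in [5, 9]. They exclude the simplest zero-sum game: for $f(x,y)=x_2y_1-x_1y_2$ on the unit disc, the origin is the only equilibrium point, yet $f(x,0)=0$ for every $x$.

Cutting plane methods that avoid A4 do so with an additional operation. Nesterov and Vial [15] average the query points of a monotone problem. Marcotte and Zhu [12] use a line search. Anagnostides *et al.* [1] obtain a polynomial time ellipsoid method for Lipschitz maps with a Minty point by inserting an extragradient step, and they give an example on which the method fails without it. Soleymani *et al.* [17] treat set-valued maps through a resolvent oracle.

The situation is similar for projection methods. Convergence of the whole sequence under $S\ne\emptyset$ is obtained in [4, 18, 19] with line searches and continuity assumptions. Konnov [11] handles set-valued maps by means of an inner loop.

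The cuts in [16] are *shallow*: each one is moved slightly away from the query point, which therefore stays interior to the next polyhedron. This has a second consequence: after finitely many cuts, every Minty point satisfies all of them strictly. We ask whether this fact can take the place of A4.

It cannot in the algorithm exactly as stated in [16] (Proposition 4.4). It can if the barrier of the initial cube is replaced by a quadratic term $\frac12\mu_k\|x\|^2$ with nondecreasing weights $\mu_k$. Assuming P1–P3 and $S\ne\emptyset$, we prove the following.

- Let the relative offsets of the cuts be positive and bounded, as they are in [16]. If
$$\frac{\mu_k}{k}\to\infty\qquad\text{and}\qquad\sum_{k\ge1}\frac{\ln k}{\mu_k}=\infty,\tag{1}$$
then the query points converge to an equilibrium point (Theorem 4.2).
- If the weights are unbounded and the relative offsets are also bounded away from zero, both conditions in (1) are necessary (Theorem 4.3). For example, weights of order $k(\ln k)^q$ work exactly when $0<q\le2$.
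- With central cuts, the limit need not be an equilibrium point, even for a Lipschitz variational inequality in the plane (Proposition 4.4).
- If $K$ is bounded and $f$ is bounded above, a large constant weight and a large constant relative offset give a polynomial bound on the number of iterations (Theorem 4.6).

To our knowledge, this is the first cutting plane method with one oracle call per iteration whose query points are shown to converge under P1–P3 and the Minty condition alone.

Several ingredients come from earlier work. Nesterov [13] combines a quadratic term with the logarithmic barrier. Forcing convergence by projecting a fixed point onto outer approximations goes back to Haugazeau [10]. Cuts placed outside the Dikin ellipsoid are used by Atkinson and Vaidya [2].

Section 2 collects estimates for the centers, and Section 3 describes the cuts generated near a point that is not a solution. Section 4 contains the algorithm and its analysis. Section 5 lists what remains open.

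### 1.1. NOTATIONS

We write $\|\cdot\|$ for the Euclidean norm, $B(x,r)$ for the closed ball, and $e_1,e_2$ for the coordinate vectors of the plane. For a positive definite matrix $H$ we put $\|h\|_H=\sqrt{h^THh}$. Superscripts index vectors, and subscripts on vectors denote coordinates.

## 2. ANALYTIC CENTER

Let $s_0,s_1,\dots$ be affine functions with $\nabla s_j=-a^j$ and $\|a^j\|=1$. Suppose that each polyhedron

$$P^k=\{x\in\mathbb R^n: s_j(x)\ge0\ \ \forall j<k\}$$

has nonempty interior. Given $\mu_k>0$, define on this interior the potential

$$\phi_k(x)=\sum_{j<k}\ln s_j(x)-\frac{\mu_k}{2}\|x\|^2 .$$

Its unique maximizer $\bar x^k$ is the *proximal analytic center*. We put $V_k=\phi_k(\bar x^k)$, so that $V_0=0$.

Fix $\eta\in[0,1/4]$. An interior point $x^k$ of $P^k$ is an *$\eta$-approximate center* if

$$\|\nabla\phi_k(x^k)\|_{H_k^{-1}}\le\eta,\qquad\text{where}\quad H_k=\mu_kI+\sum_{j<k}\frac{a^j(a^j)^T}{s_j(x^k)^2}.$$

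The function $-\phi_k$ is self-concordant, and we use three standard facts [14, Sect. 4.1]. First, for every interior point $x$ of $P^k$,

$$\phi_k(x)\le V_k+\eta u-u+\ln(1+u),\qquad u=\|x-x^k\|_{H_k}.\tag{2}$$

Second, $\|\bar x^k-x^k\|_{H_k}\le\eta/(1-\eta)\le1/3$, which gives

$$\|\bar x^k-x^k\|\le\mu_k^{-1/2},\qquad s_j(\bar x^k)\ge\tfrac23s_j(x^k),\qquad \|\bar x^k-x^k\|_{-\nabla^2\phi_k(\bar x^k)}\le\tfrac12.\tag{3}$$

Third, if the gradient has local dual norm $\nu<1$ at an interior point, then a Newton step leads to an interior point where this norm is at most $(\nu/(1-\nu))^2$.

**Lemma 2.1.**

a) *For every $x\in\mathbb R^n$,*
$$\sum_{j<k}\frac{s_j(x)}{s_j(\bar x^k)}=k+\mu_k(\bar x^k)^T(x-\bar x^k)\le k+\frac{\mu_k}4\|x\|^2.\tag{4}$$

b) *If $P^\infty=\bigcap_kP^k$ is nonempty and $\mu_k/k\to\infty$, then $x^k$ converges to the point of least norm in $P^\infty$.*

*Proof.* The optimality condition for $\bar x^k$ is

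$$\sum_{j<k}\frac{a^j}{s_j(\bar x^k)}+\mu_k\bar x^k=0.\tag{5}$$

Multiplying it by $x-\bar x^k$ gives a).

Let $p^k$ and $p$ be the points of least norm in $P^k$ and $P^\infty$. By (4), $(\bar x^k)^T(p^k-\bar x^k)\ge-k/\mu_k$. Also $(p^k)^T(\bar x^k-p^k)\ge0$. Adding these inequalities gives $\|\bar x^k-p^k\|^2\le k/\mu_k$. Since $\|p^k\|\le\|p\|$ and all cluster points of $\{p^k\}$ lie in $P^\infty$, we have $p^k\to p$. Now b) follows from (3). $\square$

Given a unit vector $a^k$ and a *relative offset* $\beta_k\ge0$, the next cut is

$$s_k(x)=\beta_k\tau_k-(a^k)^T(x-x^k),\qquad \tau_k=\|a^k\|_{H_k^{-1}}\le\mu_k^{-1/2}.\tag{6}$$

It is *shallow* if $\beta_k>0$ and *central* if $\beta_k=0$.

**Lemma 2.2.** *For the cut (6) the following hold.*

a) $\max(\phi_k+\ln s_k)\le V_k+\ln\big(e(1+\beta_k)\tau_k\big)$.

b) *If $\beta_k\ge4$ and $\eta\le1/\beta_k$, then* $\max(\phi_k+\ln s_k)\le V_k+\ln(\beta_k\tau_k)+4/\beta_k^2$.

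*Proof.* With $u$ as in (2), we have $s_k(x)\le(\beta_k+u)\tau_k$.

For a), use $\beta_k+u\le(1+\beta_k)(1+u)$ and $2\ln(1+u)-\frac34u\le1$.

For b), use $\ln(\beta_k+u)\le\ln\beta_k+u/\beta_k$. With $t=2/\beta_k\le1/2$, the remaining terms are at most
$$\max_{u\ge0}\,[tu-u+\ln(1+u)]=-t-\ln(1-t)\le t^2.\qquad\square$$

## 3. EQUILIBRIUM PROBLEM

For $x$ in the interior of $K$, properties P1 and P2 imply that the set

$$\Gamma(x)=\{g\in\mathbb R^n: f(x,y)\ge g^T(y-x)\ \ \forall y\in K\}$$

is nonempty. If $0\in\Gamma(x)$, then $x$ solves EP.

We call a unit vector $a$ a *cut normal at $x$* in either of two cases:

- $x$ is interior to $K$ and $a=g/\|g\|$ for some nonzero $g\in\Gamma(x)$;
- $x$ is not interior to $K$ and $a^T(y-x)\le0$ for all $y\in K$.

In both cases,

$$a^T(x^*-x)\le0\qquad\forall x^*\in S.\tag{7}$$

We say that a set $Y$ is *retained at $x$* if $a^T(y-x)\le0$ for every $y\in Y$ and every cut normal $a$ at $x$.

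**Lemma 3.1.** *If $p\in\mathbb R^n$ is not an equilibrium point, then some ball of positive radius is retained at all points of a neighborhood of $p$.*

*Proof.* If $p\notin K$, any ball contained in $K$ will do. Otherwise, choose $y\in K$ with $f(p,y)<0$, and choose affinely independent points $w^0,\dots,w^n\in K$.

By P2, for small $\theta>0$ the points $y^i=(1-\theta)y+\theta w^i$ satisfy $f(p,y^i)<0$. By P3, $f(x,y^i)<0$ for all $i$ and all $x\in K$ near $p$. Hence the simplex with vertices $y^i$ is retained near $p$. $\square$

The complexity bound uses the following notion, modeled on Goldstein's approximate stationarity [8].

**Definition 3.2.** A point $x\in\mathbb R^n$ is a *$(\delta,\epsilon)$-equilibrium point* if for every $y\in K$ there is $z\in K\cap B(x,\delta)$ with $f(z,y)\ge-\epsilon$.

In other words, no single deviation $y$ gains more than $\epsilon$ throughout $K\cap B(x,\delta)$. By P3, limits of such points as $\delta,\epsilon\to0$ solve EP. If $f$ is $L$-Lipschitz in its first argument, then the projection $x'$ of such a point onto $K$ satisfies $f(x',y)\ge-\epsilon-L\delta$ for all $y\in K$.

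**Lemma 3.3.** *Suppose that $f\le M$ on $K\times K$ and that $K$ contains a ball $B(c,r)$. If $x$ is not a $(\delta,\epsilon)$-equilibrium point, then some ball in $K$ of radius $r\epsilon/(M+\epsilon)$ is retained at all points of $B(x,\delta)$.*

*Proof.* There is $y\in K$ with $f(z,y)<-\epsilon$ for all $z\in K\cap B(x,\delta)$. Put $\theta=\epsilon/(M+\epsilon)$. For these $z$ and all $w\in B(c,r)$,
$$f(z,(1-\theta)y+\theta w)\le-(1-\theta)\epsilon+\theta M=0.\qquad\square$$

## 4. ALGORITHM

We use the following assumptions. The second is needed only for the complexity bound, and A4 is never used.

A1. $S\ne\emptyset$.

A2. $K\subset B(0,1)$, $K$ contains a ball of radius $r>0$, and $f\le M$ on $K\times K$.

A3. Given $x\in\mathbb R^n$, an oracle either reports that $x$ is interior to $K$ and $0\in\Gamma(x)$, or returns an arbitrary cut normal at $x$.

**Algorithm**

*Step 1 (Initialization).* Choose $\eta\in[0,1/4]$ and weights $0<\mu_0\le\mu_1\le\cdots$. Set $k:=0$.

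*Step 2 (Centering).* Compute an $\eta$-approximate center $x^k$ for $\phi_k$.

*Step 3 (Oracle call).* Call the oracle at $x^k$. If it reports $0\in\Gamma(x^k)$, stop. Otherwise let $a^k$ be its answer.

*Step 4 (Shallow cut).* Choose $\beta_k>0$ and add the cut (6). Set $k:=k+1$ and go to Step 2.

**End**

The rule for $\beta_k$ in [16], evaluated with $H_k$ and $\eta>0$, gives $0<\beta_k\le\eta/(1-\eta)^2$. It is therefore covered by the convergence theorem below.

### 4.1. CONVERGENCE

**Lemma 4.1.** *Suppose that (1) holds, that $\beta_k\le\bar\beta<\infty$ for all $k$, and that the algorithm never stops. Then no point $b$ satisfies $\inf_js_j(b)>0$.*

*Proof.* Suppose that $s_j(b)\ge c$ for all $j$, where $0<c\le1$. Put

$$Q=\frac{1+\|b\|^2}{c},\qquad\gamma=e(1+\bar\beta),\qquad\lambda_k=\frac1{\mu_k}.$$

For $\lambda>0$ define

$$U_k(\lambda)=\min_x\Big\{\frac12\|x\|^2-\lambda\sum_{j<k}\ln s_j(x)\Big\},$$

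and let $x(\lambda)$ be the minimizer. If $\lambda\le1/k$, then (4), applied at $b$ with the weight $1/\lambda$, gives $\sum_{j<k}1/s_j(x(\lambda))\le Q/\lambda$. By the envelope theorem and the concavity of the logarithm,

$$U_k'(\lambda)=\sum_{j<k}\ln\frac1{s_j(x(\lambda))}\le k\ln\frac Q{k\lambda}.$$

The function $F(z)=z\ln(eQ/z)$ is concave, with $F'(z)=\ln(Q/z)$. Consequently

$$W_k(\lambda)=U_k(\lambda)-F(k\lambda)$$

is nonincreasing on $]0,1/k]$.

Take $k$ so large that $(k+1)\lambda_k\le1$. Since $U_k(\lambda_k)=-\lambda_kV_k$, Lemma 2.2 a) and (6) give

$$U_{k+1}(\lambda_k)\ge U_k(\lambda_k)-\lambda_k\ln\big(\gamma\sqrt{\lambda_k}\big).$$

By concavity, $F((k+1)\lambda_k)-F(k\lambda_k)\le\lambda_k\ln(Q/(k\lambda_k))$. As $\lambda_{k+1}\le\lambda_k$, we obtain

$$W_{k+1}(\lambda_{k+1})\ge W_{k+1}(\lambda_k)\ge W_k(\lambda_k)+\frac1{\mu_k}\ln\frac{k}{\gamma Q\sqrt{\mu_k}}.\tag{8}$$

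Over the indices with $\mu_k>k^{3/2}$, both the last term of (8) and $(\ln k)/\mu_k$ are absolutely summable. For all other large indices, the last term of (8) is at least $(\ln k)/(5\mu_k)$. Hence $W_k(\lambda_k)\to\infty$ by (1).

On the other hand, $F\ge0$ on $]0,1]$. Evaluating the objective at $b$ therefore gives
$$W_k(\lambda_k)\le\tfrac12\|b\|^2+\ln(1/c)$$
for all large $k$, a contradiction. $\square$

**Theorem 4.2.** *Assume P1–P3, A1 and A3. Let the weights satisfy (1), and let $0<\beta_k\le\bar\beta<\infty$ for all $k$. Then the algorithm either stops at an equilibrium point or generates a sequence converging to an equilibrium point $p$. In the second case, $\|p\|\le\|x^*\|$ for every $x^*\in S$.*

*Proof.* Suppose that the algorithm does not stop, and fix $x^*\in S$. By (6) and (7),

$$s_j(x^*)\ge\beta_j\tau_j>0\qquad\forall j.\tag{9}$$

Thus $x^*\in P^\infty$. By Lemma 2.1, $x^k$ converges to the point $p$ of least norm in $P^\infty$.

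Suppose that $p$ is not an equilibrium point. By Lemma 3.1, there are an index $k_0$ and a ball $B(y,\sigma)$, with $\sigma>0$, that is retained at $x^j$ for all $j\ge k_0$. Hence $s_j(y)\ge\sigma$ for these $j$.

Let $b=(1-\theta)x^*+\theta y$. By (9), for small $\theta>0$ the finitely many numbers $s_j(b)$ with $j<k_0$ are positive. For $j\ge k_0$ we have $s_j(b)\ge\theta\sigma$. This contradicts Lemma 4.1. $\square$

If $f$ is pseudomonotone, every equilibrium point lies in $S$, so the limit is the equilibrium point of least norm.

The proof needs only one point that satisfies all the inequalities $(a^j)^T(x-x^j)\le0$. For compact $K$, we can therefore drop A1 and obtain an alternative. Either the algorithm stops at or converges to an equilibrium point, or finitely many of these inequalities have no common solution in $K$, which certifies that $S=\emptyset$.

### 4.2. NECESSITY OF THE HYPOTHESES

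By an *implementation* we mean any deterministic rule that chooses $x^k$ and $\beta_k$ from the oracle answers received so far.

**Theorem 4.3.** *Let $\{\mu_k\}$ be nondecreasing and unbounded. Fix an implementation for which $0<\underline\beta\le\beta_k\le\bar\beta<\infty$. The algorithm stops at or converges to an equilibrium point for every problem and oracle satisfying P1–P3, A1 and A3 if and only if (1) holds.*

*Proof.* Sufficiency is Theorem 4.2. We treat separately the two ways in which (1) can fail.

*Case 1: $\sum_k(\ln k)/\mu_k<\infty$.* Monotonicity of the weights then implies $\mu_k/k\to\infty$. Take $n=1$ and let every answer be $a^k=-1$. Then $s_j(x)=x-z_j$ with $z_j<x^j$, and $P^k=[Z_k,\infty[$ with $Z_k=\max_{j<k}z_j$. We claim that $\{Z_k\}$ is bounded.

We may assume that $Z_k\ge1$ for all large $k$. Let $N$ be a large power of two, and put $\nu=\frac23\mu_{N/2}$. Each $x\in\,]Z_{N/2},Z_N]$ satisfies $Z_k<x\le z_k<x^k$ for some $k\in[N/2,N[$. By (3) and (5),

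$$\sum_{j<N,\ z_j<x}\frac1{x-z_j}\ \ge\ \sum_{j<k}\frac1{s_j(x^k)}\ \ge\ \frac23\mu_k\bar x^k\ \ge\ \nu.$$

In the first sum, discard the terms with $x-z_j>2N/\nu$ and truncate each remaining term at $\nu/2$. The sum is still at least $\nu/2$. Each modified term has integral $1+\ln N$ with respect to $x$. Therefore

$$Z_N-Z_{N/2}\le\frac{3N(1+\ln N)}{\mu_{N/2}}.$$

The right side is at most a constant times $\sum_{N/4\le k<N/2}(\ln k)/\mu_k$. Summing over $N$ proves the claim.

By Lemma 2.1, $\{x^k\}$ converges. Choose $D>\sup_k|x^k|$. The sequence is then a run of the algorithm for $K=[-D,D]$ and $f(x,y)=x-y$. For this problem $S=\{D\}$, and $D$ is the only equilibrium point. The limit is not $D$.

*Case 2: $\mu_k\le Ck$ for all $k$ in an infinite set $J$.* Take $K=\mathbb R^2$ and

$$G(x)=\{g:\|g\|\le1,\ g^T(x-e_2)\ge|x_1|/2\},\qquad f(x,y)=\max_{g\in G(x)}g^T(y-x).$$

The map $G$ is bounded and has a closed graph and nonempty convex values. Hence P1–P3 hold, $\Gamma=G$ and $e_2\in S$. Put

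$$\gamma=e(1+\bar\beta),\qquad\zeta=\min\{1,\ \underline\beta,\ 1/(3\gamma C)\}.$$

The oracle always gives $a_1^k$ the sign of $x_1^k$, with zero counted as positive. It alternates between two modes, starting with the first.

- In *rest mode* it returns $\pm e_1$. It switches to push mode as soon as it receives a query with $x_2^k\le\zeta/2$ and $\mu_k\ge4$.
- In *push mode* it returns a unit vector with $-a_2^k=\|a^k\|_{H_k^{-1}}=\tau_k$. It switches to rest mode as soon as it receives a query with $x_2^k\ge\zeta$.

A switch takes effect before the query is answered. Since $\|a\|_{H_k^{-1}}\le1/2$ for unit vectors $a$, the vector required in push mode exists by continuity along the arc from $\pm e_1$ to $-e_2$, and it has $|a_1^k|\ge1/2$.

In both modes $a^k\in G(x^k)$. In rest mode $s_k(0)>|x_1^k|$, and in push mode $s_k(0)\ge(\beta_k-x_2^k)\tau_k>0$. By (5) and Lemma 2.2 a),

$$\mu_k\bar x_2^k=\sum_{\text{push cuts }j<k}\frac{\tau_j}{s_j(\bar x^k)},\qquad\qquad V_k\le\sum_{j<k}\ln(\gamma\tau_j).\tag{10}$$

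It suffices to show that neither mode lasts forever, for then $\{x_2^k\}$ does not converge.

Suppose that push mode lasts from iteration $k_0$ on. Applying (4) at $x=0$ gives $\mu_k\|\bar x^k\|^2\le k$ and $s_j(\bar x^k)\ge s_j(0)/k$. Use the latter bound for $j<k_0$. With the second part of (10), we get

$$\sum_{k_0\le j<k}\ln\frac{s_j(\bar x^k)}{\tau_j}\le k\Big(\ln\gamma+\frac12\Big)+O(\ln k).$$

The arithmetic–geometric mean inequality and the first part of (10) now give

$$\mu_k\bar x_2^k\ge(1-o(1))\frac{k}{\gamma\sqrt e}.$$

Thus $\bar x_2^k\ge1/(2\gamma C)$ for large $k\in J$. By (3), $x_2^k\ge\zeta$ for large $k\in J$, a contradiction.

Suppose next that rest mode lasts forever. Since $\tau_j\to0$, (10) implies $\phi_k(0)/k\to-\infty$. Hence $\inf_js_j(0)=0$, and so $x_1^k\to0$ along a subsequence. Along that subsequence, $\bar x_1^k\to0$ by (3), and $\bar x_2^k\ge0$ by (10). Each of the finitely many push cuts therefore satisfies

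$$s_j(\bar x^k)=s_j(0)-a_1^j\bar x_1^k+\tau_j\bar x_2^k\ge s_j(0)/2$$

for large $k$ in the subsequence. By (10), $\mu_k\bar x_2^k$ stays bounded along it. Thus $x_2^k\to0$ along it, which forces a switch. $\square$

The next result shows that neither ingredient of the algorithm is enough without the other.

**Proposition 4.4.** *In each of the following cases there is a Lipschitz map $T:\mathbb R^2\to\mathbb R^2$ such that $f(x,y)=T(x)^T(y-x)$ satisfies A1 on a compact set $K$, the method never stops, and no cluster point of its iterates solves EP.*

a) *The algorithm above with exact centers and any weights satisfying (1), but with central cuts.*

b) *The algorithm of [16], which has shallow cuts and no quadratic term, with any fixed tolerance $\eta\in\,]0,1[$ and a suitable choice of $\eta$-approximate centers.*

*Proof.* We first describe an extension device. Let $C_i$ be finitely many disjoint compact sets that miss a point $x^*$, and let the vectors $g^i$ satisfy $(g^i)^T(x-x^*)\ge0$ on $C_i$. Choose a Lipschitz map $T_0$ that equals $g^i$ on $C_i$ and has compact support missing $x^*$. Then

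$$T(x)=T_0(x)+\frac{\max\{0,\ T_0(x)^T(x^*-x)\}}{\|x-x^*\|^2}\,(x-x^*),\qquad T(x^*)=0,$$

is Lipschitz, equals $g^i$ on $C_i$, and satisfies $T(x)^T(x-x^*)\ge0$ everywhere.

a) Use the answers $a^0=-e_1$, $a^1=a^2=-e_2$, and $a^k=e_1$ for $k\ge3$. With $\zeta=\mu_2^{-1/2}$, the first centers are

$$x^0=0,\qquad x^1=(\mu_1^{-1/2},0),\qquad x^2=(\zeta,\zeta).$$

For $k\ge3$ we have $x_1^k>0$ and $x_2^k>\zeta$. By Lemma 2.1, $x^k\to p=(0,\zeta)$.

Take $x^*=(0,h)$ with $h>\sup_kx_2^k$. Apply the extension device to the sets $\{x^0\}$, $\{x^1,x^2\}$ and $\{p,x^3,x^4,\dots\}$, with the vectors $-e_1$, $-e_2$ and $e_1$. Let $K$ be a disc containing $x^*$ and these sets in its interior. Since $T(p)=e_1$, the limit is not an equilibrium point.

b) Take $K=[0,1]^2$, $x^*=(\frac12,\frac12)$, $g^\pm=\pm e_1$ and

$$C_+=[\tfrac12,1]\times\{\tfrac12+\zeta\},\qquad C_-=[0,\tfrac12]\times\{\tfrac12-\zeta\}.$$

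As long as all cuts have normals $\pm e_1$, the barrier of [16] is separable and its part in $x_2$ never changes. Hence, for a small $\zeta>0$ depending only on $\eta$, moving the exact center by $\pm\zeta e_2$ gives an $\eta$-approximate center. Choose the sign so that the resulting point lies in $C_+\cup C_-$. The next normal is then again $\pm e_1$. All iterates stay in this compact set, which contains no equilibrium point. $\square$

### 4.3. COMPLEXITY

Theorem 4.2 gives no rate. To obtain one, we keep the weight constant and make the cuts much shallower. Assume A1–A3, fix $\delta\in\,]0,1]$ and $\mu\ge1$, and set

$$\mu_k=\mu,\qquad\beta_k=\beta=\frac{700\sqrt\mu}{\delta},\qquad\eta=\frac1\beta,\qquad N=\lfloor\beta^2\mu\rfloor.\tag{11}$$

After a cut is added, the gradient at $x^k$ has local dual norm at most $2/\beta$. Thus, starting from $x^0=0$, one Newton step per iteration suffices in Step 2.

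Suppose that the algorithm does not stop before generating $x^N$. Define

$$v^j=\frac{a^j}{\beta\tau_j},\qquad\xi_j(x)=(v^j)^T(x-x^j),\qquad B_k=\mu I+\sum_{j<k}v^j(v^j)^T.$$

Up to an additive constant, $\phi_k$ equals

$$\psi_k(x)=\sum_{j<k}\ln(1-\xi_j(x))-\frac\mu2\|x\|^2.$$

Let $\hat x^k$ maximize the quadratic model

$$q_k(x)=-\sum_{j<k}\Big(\xi_j(x)+\frac12\xi_j(x)^2\Big)-\frac\mu2\|x\|^2.$$

Comparing the Hessian with a matrix built from rank-one updates follows [6, 13]. The recursion for $\hat x^k$ below is a form of the online Newton step [20].

**Lemma 4.5.** *For $j<k\le N$ we have $|\xi_j(\bar x^k)|\le1/4$. For $k\le N$ we have*
$$\tfrac12B_k\preceq H_k\preceq2B_k\qquad\text{and}\qquad\|x^k-\hat x^k\|\le\delta/4.$$
*Moreover,* $\sum_{k<N}\|\hat x^{k+1}-\hat x^k\|\le2\beta\sqrt n$.

*Proof.* Fix $x^*\in S$ and put $u_j=-\xi_j(x^*)\ge0$. By Lemma 2.2 b), $\max\psi_k\le4k/\beta^2\le4\mu$. Since $\|x^*\|\le1$, it follows that

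$$\max\psi_k-\psi_k(x^*)\le\tfrac92\mu,\qquad\qquad\sum_{j<k}\ln(1+u_j)\le\tfrac92\mu.\tag{12}$$

Let $E_k=\{x:\|x-x^*\|_{B_k}\le5\sqrt\mu\}$. We prove by induction that $x^k,\bar x^k\in E_k$ and $\frac12B_k\preceq H_k\preceq2B_k$.

Assume this for all indices $j<k$. Then $\|v^j\|_{B_j^{-1}}\le\sqrt2/\beta$. Since $E_k\subset E_j$,

$$|\xi_j(x)|\le\frac{15\sqrt\mu}{\beta}\le\frac14\qquad\forall x\in E_k,\ j<k.\tag{13}$$

Consequently $\frac12B_k\preceq-\nabla^2\psi_k\preceq2B_k$ on $E_k$.

The function $\psi_k$ is nondecreasing along the segment from $x^*$ to $\bar x^k$. For every point $x$ of this segment that lies in $E_k$, strong concavity and (12) therefore give

$$\tfrac14\|x-x^*\|_{B_k}^2\le\psi_k(x)-\psi_k(x^*)\le\tfrac92\mu.$$

So the segment never reaches the boundary of $E_k$, and $\|\bar x^k-x^*\|_{B_k}\le\sqrt{18\mu}$. By (3), $\|x^k-\bar x^k\|_{B_k}\le1/\sqrt2$. As $\mu\ge1$, we get $x^k\in E_k$, which completes the induction.

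Next, comparing the gradients of $q_k$ and $\psi_k$ gives

$$B_k(\hat x^k-x^k)=\nabla\psi_k(x^k)+\sum_{j<k}\frac{\xi_j(x^k)^2}{1-\xi_j(x^k)}\,v^j.$$

By (13), $u_j\le1/4$, so $u_j^2\le\ln(1+u_j)$. Hence (12) yields

$$\sum_{j<k}\xi_j(x^k)^2\le2\|x^k-x^*\|_{B_k}^2+2\sum_{j<k}u_j^2\le59\mu.$$

For any scalars $c_j$ we have $\|\sum_{j<k}c_jv^j\|_{B_k^{-1}}\le(\sum_jc_j^2)^{1/2}$. Together with (13), this gives

$$\|\hat x^k-x^k\|_{B_k}\le\frac{\sqrt2}\beta+\frac43\cdot\frac{15\sqrt\mu}\beta\cdot8\sqrt\mu\le\frac{162\mu}\beta.$$

In particular, $\|\hat x^k-x^k\|\le\delta/4$, and $|\xi_k(\hat x^k)|\le1$ for $k<N$.

Finally, $\hat x^{k+1}-\hat x^k=-(1+\xi_k(\hat x^k))B_{k+1}^{-1}v^k$. By the Sherman–Morrison formula,

$$\|B_{k+1}^{-1}v^k\|^2\le\operatorname{tr}B_k^{-1}-\operatorname{tr}B_{k+1}^{-1}.$$

Thus $\sum_{k<N}\|\hat x^{k+1}-\hat x^k\|^2\le4n/\mu$, and the last claim follows from the Cauchy–Schwarz inequality. $\square$

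**Theorem 4.6.** *Assume P1–P3 and A1–A3. Given $\delta\in\,]0,1]$ and $\epsilon>0$, put*

$$\sigma=\frac{r\epsilon}{M+\epsilon},\qquad\ell=\ln\frac{2n}{\delta\sigma},\qquad\mu=Cn^3\delta^{-4}\ell^2,$$

*where $C$ is a sufficiently large absolute constant. With the parameters (11), the algorithm generates a $(\delta,\epsilon)$-equilibrium point within*

$$N=O(n^6\delta^{-10}\ell^4)$$

*iterations. Such an iterate can be identified without further oracle calls.*

*Proof.* If the algorithm stops, it has found an exact solution. Suppose that it does not.

Group the indices $j<N$ according to the integer part of $\frac2\delta\sum_{i<j}\|\hat x^{i+1}-\hat x^i\|$. By Lemma 4.5, this partitions $\{0,\dots,N-1\}$ into at most $5\beta\sqrt n/\delta$ intervals $[k,l[$. On each of them $\|x^j-x^k\|\le\delta$.

Let $\Lambda_k$ be the largest eigenvalue of $B_k$. We claim that, if $[k,l[$ is one of these intervals and $x^k$ is not a $(\delta,\epsilon)$-equilibrium point, then

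$$\Lambda_l\le(5N/\sigma)^2\Lambda_k.\tag{14}$$

By Lemma 3.3, some ball $B(y,\sigma)\subset K$ is retained at $x^j$ for all $j\in[k,l[$. Fix $x^*\in S$, and put $\theta=1/(2\sqrt{\Lambda_k})$ and $b=(1-\theta)x^*+\theta y$. Every $x\in B(b,\theta\sigma)$ satisfies $\xi_j(x)\le0$ for $k\le j<l$. For $j<k$ it satisfies

$$\xi_j(x)\le\xi_j(x^*)+2\theta\|v^j\|\le1,$$

because $\|v^j\|\le\sqrt{\Lambda_k}$. Thus $B(b,\theta\sigma)\subset P^l$, which means that $s_j(b)\ge\theta\sigma$ for all $j<l$.

By Lemma 4.5, $s_j(\bar x^l)\le5/(4\|v^j\|)$. Applying (4) at $b$, we obtain

$$\sum_{j<l}\|v^j\|\le\frac{5}{4\theta\sigma}\Big(N+\frac\mu4\Big)\le\frac{4N\sqrt{\Lambda_k}}\sigma.$$

Since $\Lambda_l\le\mu+(\sum_{j<l}\|v^j\|)^2$, the claim follows.

On the other hand, Lemma 4.5 gives

$$\frac{\det B_{k+1}}{\det B_k}=1+\|v^k\|_{B_k^{-1}}^2\ge1+\frac1{2\beta^2},$$

and so $n\ln(\Lambda_N/\Lambda_0)\ge\mu/3$. If (14) held on every interval, we would have

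$$\frac{\mu}{3n}\le\frac{10\beta\sqrt n}{\delta}\ln\frac{5N}\sigma,\qquad\text{that is,}\qquad\sqrt C\,\ell\le21000\ln\frac{5N}\sigma.$$

Since $\ln(5N/\sigma)=O(\ell+\ln C)$ and $\ell\ge\ln2$, this is false when $C$ is large.

Hence (14) fails on some interval, and the first iterate of that interval is a $(\delta,\epsilon)$-equilibrium point. Both the partition and the test (14) can be computed from the cuts. $\square$

## 5. FINAL COMMENTS

Theorems 4.2 and 4.6 rest on the same mechanism. Shallow cuts leave a neighborhood of each Minty point, and cuts made near a non-solution all retain a common ball. The localization set therefore cannot collapse while the iterates stay near a non-solution. The quadratic term keeps the iterates from escaping this argument by continuing to move.

Three questions remain open.

1. The two theorems use different parameters. We have not shown that one choice gives both convergence of the whole sequence and a polynomial bound.
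2. We do not know the best exponents in Theorem 4.6. For Lipschitz maps, the extragradient method of [1] has a much better dependence on the accuracy.
3. Proposition 4.4 b) exploits the fixed centering tolerance. We do not know whether the algorithm of [16], run with exact centers and without A4, always has an equilibrium point among its cluster points.
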